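\documentclass[10pt]{amsart}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F_p}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\overline{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inj}{\mathrm{inj}}
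\newcommand{\lin}{\mathrm{line}}
\newcommand{\1}{\mathbf 1}
\newcommand{\Cube}{\mathcal C}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Oct}{\operatorname{Oct}}

\title[Grokking and Algebraic Structure]{On Grokking and the Classification of Modular Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which polynomial operations modulo a large prime are grokked by a two-layer bilinear network. The network has polynomial width and is trained from a random initialization, on any fixed fraction of the table, by noisy gradient flow with weight decay and clipped weights. It memorizes every polynomial of bounded degree in bounded time. In an explicit range of hyperparameters, we prove that it subsequently generalizes if and only if the polynomial has the form \(Q(F(x)+G(y))\) or \(Q(F(x)G(y))\). For every other polynomial, generalization fails at all times. This establishes, for the model considered, a classification proposed on experimental grounds by Gromov and by Doshi, He, Das, and Gromov. We also determine the logarithm of the delay up to a constant factor. In a second range of hyperparameters, the delay is polynomial in the modulus for the two special forms and superpolynomial for a class of other polynomials which includes \(x^2+xy+y^2\) and \(x^3+xy\). No assumption is made on the training trajectory.
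\end{abstract}

\maketitle
\tableofcontents

\section{The unresolved problem}

A network trained on part of the addition table modulo \(p\) first memorizes the given entries and, much later, finds the missing ones. Power et al.~\cite{power}, who named this behaviour \emph{grokking}, also noticed that some operations are memorized and never grokked. Following Gromov~\cite{gromov}, Doshi, He, Das, and Gromov~\cite{doshi} proposed a classification. They conjectured that two-layer networks generalize on polynomials obtained from addition or multiplication by substitutions in the two inputs and in the output. They found experimentally that small modifications of such polynomials are not learned, and they left a proof as an open problem.

Amir~\cite{amir} describes generalization along a given trajectory by means of dissipation and transfer operators, and constructs long delays for fixed kernels. He asks for a determination of generalization from the model, the task, and the initial data. For the tasks on which grokking was discovered, this question takes the following form.

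\begin{problem}[Classification problem]\label{prob}
Let a randomly initialized network be trained on a random part of the table of a polynomial \(P\in\F[x,y]\). Determine
\begin{enumerate}
\item for which \(P\) memorization is followed by generalization,
\item the length of the delay between the two.
\end{enumerate}
\end{problem}

We solve this problem for a bilinear network trained by Langevin dynamics. The dynamics depend on a parameter \(\eps\), which compares the force exerted by the data on a weight with those of weight decay and noise. Call \(P\) \emph{special} if it equals \(Q(F(x)+G(y))\) or \(Q(F(x)G(y))\). For \(\eps=p^{-\vartheta}\) with \(3/8<\vartheta<1/2\), the network memorizes every polynomial and groks exactly the special ones (Theorem~\ref{thm:class}). For special polynomials the delay is \(\exp(\Theta(\eps^{-2}))\). This remains true up to \(\eps\asymp(\log p)^{-1/2}\), where the delay is polynomial in \(p\). At that value, nonspecial polynomials satisfying a mild condition remain memorized for a superpolynomial time (Theorem~\ref{thm:delay}).

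The special polynomials are the exceptional ones in the theory of Elekes and R\'onyai~\cite{er} and in its finite-field version, due to Tao~\cite{tao}. Three properties of the table connect that theory with training. The injective norm bounds the lifetime of memorization from below (Theorem~\ref{thm:plateau}). A decomposition into bounded rank-one tensors forces the free energy to fall, and this implies generalization (Theorem~\ref{thm:escape}). A small number of repeated \(2\times2\) subtables makes memorization nearly optimal for the free energy, and hence permanent (Theorem~\ref{thm:never}).

The conjecture of \cite{doshi} concerns all usual optimizers and architectures. Our results concern one training procedure, and we make no claim about the others.

\section{Preliminaries}

We review earlier work, fix our notation for tensors, and state the results from algebra and probability on which the proofs depend.

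\subsection{Grokking on algebraic tasks}

Rigorous instances of grokking are known for diagonal linear networks and matrix completion~\cite{lyu} and for ridge regression~\cite{xvs}. See also \cite{mw} for a related transition in feature learning. For modular addition, Gromov~\cite{gromov} constructed a solution from Fourier features. Mohamadi et al.~\cite{mohamadi} separated kernel methods from networks of small norm, and He et al.~\cite{he} analyzed the emergence of Fourier features. Kam et al.~\cite{kam} classify the tasks representable by a network with a holomorphic activation, but there the remaining tasks cannot even be memorized.

Closest to our setting is the work of Rubin, Seroussi, and Ringel~\cite{rubin}. By saddle-point methods, they describe the Langevin equilibrium for modular addition as undergoing a first-order transition. Ersoy and Wiesner~\cite{ersoy} interpret grokking as escape from a metastable state. The physical picture underlying our delay estimates is theirs.

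\subsection{Tensors}

A tensor \(\Gamma\in(\R^p)^{\otimes3}\), indexed by \(\F^3\), is regarded as a trilinear form. We write \(\norm\Gamma\) for the Euclidean norm of a tensor or matrix, and \(\norm\Gamma_\inj\) for the maximum of \(\Gamma(u,v,w)\) over unit vectors. The \emph{line norm} \(\norm\Gamma_\lin\) is the largest sum of \(|\Gamma_{abc}|\) over one index, the other two being fixed. For a unit vector \(z\) placed in any of the three arguments, the Cauchy--Schwarz inequality gives \(\norm{\Gamma(\cdot,\cdot,z)}\le\sqrt p\,\norm\Gamma_\lin\). One also has
\begin{equation}\label{eq:norms}
\norm\Gamma_\inj\le\sqrt p\,\norm\Gamma_\lin,\qquad
\norm\Gamma\le p\norm\Gamma_\lin,\qquad
\norm\Gamma_\lin\le\sqrt p\,\norm\Gamma .
\end{equation}
For \(\theta=(u,v,w)\in\R^{3p}\), put \(\theta^\otimes=u\otimes v\otimes w\) and \(\Gamma[\theta]=\ip\Gamma{\theta^\otimes}\). The Hessian \(H_\Gamma(\theta)\) of this cubic form is linear in \(\theta\), and
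\begin{equation}\label{eq:hess}
\norm{H_\Gamma(\theta)}_\op\le2\norm\Gamma_\inj|\theta|,\quad
|\nabla\Gamma[\theta]|\le\norm\Gamma_\inj|\theta|^2,\quad
\nabla\Gamma[\theta+\zeta]=\nabla\Gamma[\theta]+H_\Gamma(\theta)\zeta+\nabla\Gamma[\zeta].
\end{equation}

\subsection{Some results from algebra}

For a polynomial \(P(x,y)\), put
\[
\Psi_P(a,a',b,b')=\bigl(P(a,b),P(a,b'),P(a',b),P(a',b')\bigr).
\]

\begin{theorem}[Tao {\cite[Theorem~41]{tao}}]\label{q:tao}
Over an algebraically closed field of characteristic zero, if the image of \(\Psi_P\) is not Zariski dense, then \(P=Q(F(x)+G(y))\) or \(P=Q(F(x)G(y))\) for some polynomials \(Q,F,G\).
\end{theorem}

By a \emph{definable} set we mean a subset of \(\F^n\) defined by a first-order formula of bounded length, with parameters in \(\F\). Implied constants may depend on the bound.

\begin{theorem}[Tao {\cite[Lemma~5]{tao}}, Kiefe \cite{kiefe}]\label{q:reg}
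Let \(p\) be sufficiently large.
\begin{enumerate}
\item If \(E\subseteq\F\times\F^3\) is definable, then \(\F\) and \(\F^3\) have partitions into \(O(1)\) definable sets \(V_i\) and \(W_j\), and there are numbers \(d_{ij}\), such that \(|E\cap(A\times B)|=d_{ij}|A||B|+O(p^{15/4})\) for all \(A\subseteq V_i\) and \(B\subseteq W_j\).
\item Every definable subset of \(\F\) is a Boolean combination of \(O(1)\) sets \(\{c:\exists t\ g(c,t)=0\}\), with \(g\in\F[c,t]\) of bounded degree.
\end{enumerate}
\end{theorem}

We also use the estimates of Lang and Weil~\cite{lw}. An irreducible curve of bounded degree over \(\F\) has \(p+O(\sqrt p)\) rational points if it is geometrically irreducible, and \(O(1)\) otherwise.

\subsection{Some results from probability}

We write \(D(\rho\|\mu)\) for relative entropy.

\begin{enumerate}[label=(P\arabic*)]
\item One has \(\E_\rho g\le D(\rho\|\mu)+\log\E_\mu e^g\), and hence \(\rho(A)\log(1/\mu(A))\le D(\rho\|\mu)+\log2\). If \(\mu\) is a product, \(D(\rho\|\mu)\) is at least the sum of the relative entropies of the marginals of \(\rho\). It is at most the sum of the expected relative entropies of the conditional laws of each factor given the others \cite[Chapter~4]{blm}.
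\item If \(\mu\propto e^{-V}\) on a convex set and \(V-a|x|^2/2\) is convex, with \(a>0\), then \(D(\rho\|\mu)\le(2a)^{-1}\E_\rho|\nabla\log(\mathrm d\rho/\mathrm d\mu)|^2\), and each coordinate has variance at most \(1/a\) under \(\mu\) \cite{bgl}.
\item An \(L\)-Lipschitz function of a standard Gaussian vector deviates from its mean by more than \(r\) with probability at most \(2e^{-r^2/2L^2}\). The same holds for functions of Brownian motion which are \(L\)-Lipschitz for the Cameron--Martin norm \cite{ledoux}.
\item Let \(\xi\) be a centered random vector with \(\Pr(|\ip\xi x|>r)\le2e^{-r^2/8}\) for all unit \(x\), and let \(A_i\) be symmetric \(n\times n\) matrices. Then \(\E\norm{\sum\xi_iA_i}_\op\le C\sqrt{\log 2n}\,\norm{\sum A_i^2}_\op^{1/2}\). This is the bound for Gaussian series \cite{tropp} combined with Talagrand's comparison theorem \cite[Section~8.6]{vershynin}.
\end{enumerate}
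We use freely Hoeffding's inequality, including its version for sampling without replacement~\cite{hoeffding}, and the contraction principle for Rademacher averages~\cite[Chapter~11]{blm}.

\section{The training dynamics and the classification}

We define the network and its training, state the two main theorems, and introduce the free energy used in their proofs.

\subsection{Tables, outputs, and loss}

Fix \(d\ge1\), \(0<\alpha<1\), and \(\kappa\ge3\). Unless otherwise stated, the positive constants \(c,C\) depend only on these numbers, the prime \(p\) is sufficiently large, and limits are taken as \(p\to\infty\), uniformly in \(P\).

Let \(P\in\F[x,y]\) have degree at most \(d\) and involve both variables. At most \(d\) rows and \(d\) columns of its table are constant. We delete them, as one deletes zero from a multiplication table, and denote the remaining product set by \(\Omega\). Each symbol then occurs at most \(d\) times in each row and column. The target is the centered one-hot tensor
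\[
Y_{abc}=\1_\Omega(a,b)\bigl(\1_{\{c=P(a,b)\}}-1/p\bigr),
\qquad\norm Y_\lin\le d+1,\qquad\norm Y\le p.
\]
The training set \(S\) contains each element of \(\Omega\) independently with probability \(\alpha\). The elements of \(\Omega\setminus S\) are said to be held out. We write \(\Gamma_S\) for the tensor \(\1_S(a,b)\Gamma_{abc}\).

Let \(c_0>0\) be sufficiently small in terms of \(d\) and \(\kappa\), and let
\begin{equation}\label{eq:range}
p^{-1/2}(\log p)^5\le\eps\le c_0(\log p)^{-1/2},\qquad
\sigma=\eps/\sqrt p,\qquad m=p^{30},\qquad R=100\sqrt{\log p}.
\end{equation}
In particular \(\eps R\le1\). The network has \(m\) neurons \(\theta_j=(u_j,v_j,w_j)\) in the cube \(\Cube=[-R,R]^{3p}\). Its output for the class \(c\) at the input \((a,b)\) is
\[
f_{abc}=\frac{\kappa}{\sigma m}\sum_{j=1}^mu_j(a)v_j(b)w_j(c).
\]
Thus \(f=(\kappa/\sigma)M\), where \(M=m^{-1}\sum_j\theta_j^\otimes\). Since \(4uv=(u+v)^2-(u-v)^2\), each neuron is a tied pair of the quadratic neurons used in \cite{gromov,doshi}. The scaled residual and the squared training loss are
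\[
\Lambda=\sigma(Y-f)_S=\sigma Y_S-\kappa M_S,\qquad
\mathcal L=\frac m{2\kappa}\norm\Lambda^2,
\]
so that \(-\nabla_{\theta_j}\mathcal L=\nabla\Lambda[\theta_j]\). All weights are trained by
\begin{equation}\label{eq:sde}
\mathrm d\theta_j=-(\theta_j+\nabla_{\theta_j}\mathcal L)\dd t+\sqrt2\dd B_j,
\end{equation}
with independent Brownian motions \(B_j\) and normal reflection at the boundary of \(\Cube\) \cite{tanaka}. Reflection is the continuous-time form of weight clipping. The initial weights are independent standard Gaussians conditioned to lie in \([-R,R]\). We denote the initial law of a weight by \(\gamma_1\), and that of a neuron by \(\gamma\). The procedure treats the symbols as unstructured labels.

\begin{definition}
An entry \((a,b)\) is \emph{learned} if \(\max_c|f_{abc}-Y_{abc}|\le1/3\), in which case it is classified correctly with margin \(1/3\). Its \emph{score} is \(s_f(a,b)=f_{a,b,P(a,b)}\). We denote by \(\acc(t)\) the fraction of held-out entries learned at time \(t\), and by \(\err(t)\) the average over held-out entries of \(\min\{1,|s_f-1|\}\). The network \emph{memorizes} at time \(t\) if every training entry is learned and every output at a held-out entry is at most \(\eps\) in absolute value.
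\end{definition}

We write \(\E\) for expectation with \(S\) fixed, and \(\EE\) when \(S\) is also averaged.

\subsection{The main theorems}

The polynomial \(P\) is \emph{special} if \(P=Q(F(x)+G(y))\) or \(P=Q(F(x)G(y))\) for polynomials \(Q,F,G\) over \(\F\).

\begin{theorem}[Classification]\label{thm:class}
Let \(\eps=p^{-\vartheta}\), where \(3/8<\vartheta<1/2\) is fixed.
\begin{enumerate}
\item For every \(P\), with probability at least \(1-p^{-10}\), the network memorizes throughout \(1\le t\le\exp(c\eps^{-2})\).
\item If \(P\) is special, then \(\EE\acc(t)\to1\) and \(\EE\err(t)\to0\), uniformly in \(t\ge\exp(20\eps^{-2}(\log p)^{10})\).
\item If \(P\) is not special, then \(\EE\acc(t)\to0\) and \(\EE\err(t)\to1\), uniformly in \(t\ge0\).
\end{enumerate}
Assertions (i) and (ii) hold for every \(\eps\) satisfying \eqref{eq:range}.
\end{theorem}

We call \(P\) \emph{ordinary} if its leading coefficient as a polynomial in \(x\) is constant and its two partial derivatives are coprime. The polynomials \(x^2+xy+y^2\), \(x^3+xy\), and \(x^3+xy^2+y\) of \cite{power} are ordinary. They are not special, since \(P_x/P_y\) is not the product of a function of \(x\) and a function of \(y\).

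\begin{theorem}[The length of the delay]\label{thm:delay}
Let \(\eps\) satisfy \eqref{eq:range}.
\begin{enumerate}
\item If \(P\) is special and \(0<\delta<1\) is fixed, then \(\EE\err(t)\to1\) uniformly in \(t\le\exp(c\eps^{-2})\), whereas \(\EE\err(t)\le\delta\) for all \(t\ge\exp(C\delta^{-4}\eps^{-2})\).
\item If \(P\) is ordinary and not special, then, with probability tending to one, the network memorizes throughout
\[
1\le t\le\exp\bigl(c\min\{\eps^{-6},\,p^{1/16}\eps^{-2},\,p\}\bigr).
\]
\end{enumerate}
In particular, for \(\eps=c_0(\log p)^{-1/2}\), special polynomials reach error \(\delta\) in time \(p^{C/\delta^4}\), while the polynomials of (ii) are still only memorized at time \(p^{c(\log p)^2}\).
\end{theorem}

\begin{remark}
Accuracy is measured here with a margin. Failure means that the correct class receives a vanishing score on almost all held-out entries, so that the held-out squared risk is asymptotically no better than that of the zero predictor. We do not determine the order among outputs of vanishing size.
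\end{remark}

\subsection{The free energy}

Let \(\rho_t\) be the law of the weights at time \(t\), given \(S\). It is exchangeable in the neurons. The process is reversible with respect to \(\pi\propto e^{-\mathcal L}\gamma^{\otimes m}\). The density \(\varrho_t^2=\mathrm d\rho_t/\mathrm d\pi\) lies in the Sobolev space \(H^1\) and is bounded above and below by positive numbers. Put
\[
k(t)=\frac1mD(\rho_t\|\gamma^{\otimes m}),\qquad
\Phi(t)=k(t)+\frac{\E\norm{\Lambda_t}^2}{2\kappa},\qquad
I(t)=4\int|\nabla\varrho_t|^2\dd\pi .
\]
Since \(m\Phi(t)-D(\rho_t\|\pi)\) is constant, the entropy dissipation identity \cite[Section~5.2]{bgl} gives \(m\Phi'=-I\). Thus \(\Phi\) is nonincreasing. Initially \(M\) is an average of \(m\) independent centered tensors, so that \(\E\norm{\Lambda_0}^2\le\eps^2p+1\) and
\begin{equation}\label{eq:diss}
\int_0^\infty I(t)\dd t\le m\Phi(0)\le m\eps^2p .
\end{equation}

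\section{Polynomial tables}

We derive the three properties of the table which enter the dynamical arguments. Let \(N\) be the function on \(\F^4\) which counts preimages under \(\Psi_P\) among rectangles with corners in \(\Omega\). Put \(\Oct(P)=\sum N^2\). This is the number of pairs of identically filled \(2\times2\) subtables, the configurations called octahedra by Gowers and Long~\cite{gl}.

\begin{proposition}[Algebraic dichotomy]\label{prop:dich}
\leavevmode
\begin{enumerate}
\item If \(P\) is special, then \(Y=\sum_lc_l\,x_l\otimes y_l\otimes z_l\), with \(\sum|c_l|\le4d+1\) and \(x_l,y_l,z_l\in[-1,1]^p\).
\item If \(P\) is not special, then the Jacobian determinant of \(\Psi_P\) is a nonzero polynomial, and \(\Oct(P)\le10d^4p^4\).
\end{enumerate}
\end{proposition}

\begin{proof}
Assertion (i) is a form of the Fourier solution of \cite{gromov,doshi}. Let \(A\) be the additive or multiplicative group of \(\F\), according to the form of \(P\). On \(\Omega\), the values \(F(a)\) and \(G(b)\) lie in \(A\). Summing over the characters of \(A\), we obtain
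\[
\1_{\{c=P(a,b)\}}=\frac1{|A|}\sum_\chi\chi(F(a))\,\chi(G(b))\sum_{s\in A,\ Q(s)=c}\overline{\chi(s)} .
\]
The last sum has at most \(d\) terms. The real part of a product of three complex numbers is a sum of four real products, and centering adds one more term. Multiplication by \(\1_\Omega\) preserves this form.

We turn to (ii). In characteristic zero, a map with zero Jacobian determinant does not have dense image, so that Theorem~\ref{q:tao} applies. The resulting \(Q,F,G\) are nonconstant and have degree at most \(d\). The implication is therefore a first-order statement, and it holds over \(\overline\F\) for large \(p\).

Suppose, then, that \(P=Q(H)\) over \(\overline\F\), with \(H=F+G\) or \(H=FG\). By an affine change of \(H\), we arrange that \(H(0,0)=0\) and that \(H\) has leading coefficient one for a graded monomial order. Let \(e=\deg Q\), and let \(H'\) be the Frobenius conjugate of \(H\). Comparing the two expressions for \(P\) shows that \(H^e-H'^e\) has degree at most \((e-1)\deg H\). Its factor \(\sum_iH^iH'^{\,e-1-i}\) has exactly this degree, as \(p>e\). Hence \(H-H'\) is constant, and therefore zero. Thus \(H\) and \(Q\) are defined over \(\F\). In the additive case, \(H=H(x,0)+H(0,y)\). In the multiplicative case, \(H=F_1G_1+\mathrm{const}\) with \(F_1,G_1\) monic, and these are the leading coefficients of \(H\) in \(y\) and in \(x\). In both cases \(P\) is special.

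For nonspecial \(P\), write \(N=N_0+N_1\), where \(N_1\) counts the preimages at which the Jacobian determinant vanishes. By B\'ezout's theorem and the Schwartz--Zippel bound,
\begin{equation}\label{eq:N}
N_0\le d^4,\qquad\sum N_1\le4dp^3 .
\end{equation}
Also \(N\le d^3p\), since a choice of \(a\) leaves at most \(d\) choices for each of \(b,b',a'\). As \(\sum N_0\le p^4\), we obtain \(\sum N^2\le2d^4p^4+8d^4p^4\).
\end{proof}

For \(w\in\R^p\), let \(w\circ P\) denote the matrix \((w(P(a,b)))_{(a,b)\in\Omega}\). As in \cite{tao}, we shall bound its norm by a sum over rectangles,
\begin{equation}\label{eq:rect}
\norm{w\circ P}_\op^4\le\operatorname{tr}\bigl((w\circ P)(w\circ P)^\top\bigr)^2=\ip N{w^{\otimes4}}.
\end{equation}

\begin{lemma}\label{lem:signs}
Let \(\xi_{ab}\) be independent, centered, and bounded by one. Then
\[
\sup_{w\in[-1,1]^p}\norm{(\xi_{ab}\,w(P(a,b)))_{(a,b)\in\Omega}}_\op\le C\sqrt p
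\]
with probability at least \(1-e^{-p}\), and the same bound holds in expectation.
\end{lemma}

\begin{proof}
For fixed \(w\) and unit vectors \(x,y\), the sum \(\sum\xi_{ab}x_ay_bw(P(a,b))\) exceeds \(r\) with probability at most \(e^{-r^2/2}\). Take a union bound over \(w\in\{\pm1\}^p\) and over \(x,y\) in a \(1/4\)-net of size \(9^p\). For the expectation, note that the supremum never exceeds \(p\).
\end{proof}

The next proposition is needed only for Theorem~\ref{thm:delay}(ii).

\begin{proposition}\label{prop:ordinary}
If \(P\) is ordinary and not special, then \(\norm{Y_S}_\inj\le Cp^{15/32}\) with probability at least \(1-e^{-p}\).
\end{proposition}

\begin{proof}
We claim that \(\norm{w\circ P}_\op\le Cp^{15/16}\norm w_\infty\) whenever \(\sum w=0\). By Lemma~\ref{lem:signs} with \(\xi=\1_S-\alpha\), the claim gives \(\norm{Y_S(\cdot,\cdot,w)}_\op\le Cp^{15/16}\norm w_\infty\) for all \(w\). The same norm is at most \((d+1)\norm w_1\). The proposition follows on splitting a unit vector into its entries below and above \(p^{-15/32}\) in absolute value.

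To prove the claim, apply Theorem~\ref{q:reg}(i) to the level sets of \(N_0\), and take the common refinement of the partitions of \(\F\). If \(w\) has zero sum on each cell, the claim follows from \eqref{eq:N} and \eqref{eq:rect}. It remains to treat \(w=\1_V-|V|/p\), with \(V\) definable.

We use Theorem~\ref{q:reg}(ii). For \(g\ne0\) and all but \(O(1)\) values of \(c\), the number of roots of \(g(c,\cdot)\) is bounded, so that the indicator that it is nonzero is a polynomial in this number. Products of such numbers count rational points in the fibers of a curve. After decomposition into components, \(\1_V\) therefore agrees, outside \(O(1)\) points, with a bounded linear combination of \(O(1)\) functions \(n(c)\). Each counts the rational points above \(c\) on a geometrically irreducible curve of bounded degree covering the line, and has mean \(1+O(p^{-1/2})\). It suffices to show that \(\norm{(n-1)\circ P}_\op=O(p^{3/4})\).

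Let \(K=\overline\F\), let \(L/K(z)\) be the Galois closure of the cover, and let \(Z\) be its set of finite branch points, of size \(O(1)\). By the Riemann--Hurwitz formula, an extension of \(K(z)\) of degree less than \(p\) with no finite branch point is trivial. An irreducible common factor of \(P-z\) and \(P_y\) which involves \(y\) would divide \(P-z\) twice, and hence would divide \(P_x\). Since this is excluded, B\'ezout's theorem shows that, for all but \(O(1)\) values of \(a\), the polynomial \(P(a,\cdot)\) is nonconstant and has no critical value in \(Z\).

For such \(a\), embed \(K(z)\) in \(K(y)\) by \(z=P(a,y)\). The field \(L\cap K(y)\) has no finite branch point, so that \(L_a=LK(y)\) has degree \([L:K(z)]\) over \(K(y)\). Its finite branch points satisfy \(P(a,y)\in Z\). Every \(P(\cdot,y)\) is nonconstant. Hence, for all but \(O(1)\) values of \(a'\), the Galois extensions \(L_a\) and \(L_{a'}\) have no common finite branch point, and are linearly disjoint. The sums \(\sum_bn(P(a,b))\) and \(\sum_bn(P(a,b))n(P(a',b))\) then count points on varieties with a single geometric component of positive dimension, which is a curve. Both equal \(p+O(\sqrt p)\).

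Thus all but \(O(p)\) entries of the Gram matrix of the rows of \((n-1)\circ P\) are \(O(\sqrt p)\), and the others are \(O(p)\). The sum of their squares is \(O(p^3)\), as required.
\end{proof}

\section{Memorization and its persistence}

We compute the outputs of the network during memorization and bound the duration of this phase from below. We first study one neuron in a prescribed field, then solve the self-consistent equation for the field, and finally pass to finite width.

We use two properties of reflection in a cube. It contributes a nonpositive term to the derivative of the squared distance between two solutions, and it does not increase the oscillation of a coordinate on a time interval. All stochastic equations for neurons are reflected.

\subsection{One neuron in a prescribed field}

\begin{lemma}\label{lem:one}
There are absolute constants \(c_1,C_1>0\) with the following property. Let \(p^{-1/2}\le\lambda\le c_1(\log p)^{-1/2}\), \(0<\iota\le\lambda\), and \(T\le\exp\min\{c_1\iota^{-2},p\}\). Let \((\Gamma_t)_{t\le T}\) be deterministic tensors with
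\[
\sqrt p\,\norm{\Gamma_t}_\lin\le\lambda,\qquad
\norm{\Gamma_t}_\inj\le\iota,\qquad
\norm{\Gamma_t-\Gamma_s}\le p^{10}|t-s|^{1/2}.
\]
Let \(\mathrm d\theta=(-\theta+\nabla\Gamma_t[\theta])\dd t+\sqrt2\dd B\) and \(\theta_0\sim\gamma\), and put \(H_t=H_{\Gamma_t}\).
\begin{enumerate}
\item With probability at least \(1-p^{-50}\), one has \(\norm{H_t(\theta_t)}_\op\le1/4\) for all \(t\le T\).
\item For all \(t\le T\),
\[
\Bigl\lVert\E\theta_t^\otimes-3\int_0^te^{-3(t-s)}\Gamma_s\dd s\Bigr\rVert_\lin\le C_1\lambda^3/\sqrt p .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Confinement.} Let \(\Pi_t\) be the projection onto the convex set \(\{\norm{H_t(\theta)}_\op\le1/2\}\). Let \(\tilde\theta\) solve the equation with \(\nabla\Gamma_t[\theta]\) replaced by the \(1/2\)-Lipschitz field \(\nabla\Gamma_t[\Pi_t\theta]\). Two solutions with the same noise approach each other at rate \(1/2\). Changing the initial point by \(\zeta\) and the Brownian path by \(h\) changes \(\tilde\theta_t\) by at most
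\[
|\zeta|+\sqrt2\int_0^te^{-(t-s)/2}|\dot h_s|\dd s\le|\zeta|+\sqrt2\,\norm{\dot h}_{L^2}.
\]
The monotone map from the standard Gaussian to \(\gamma_1\) is a contraction. Hence \(\tilde\theta_t\) is a \(2\)-Lipschitz function of Gaussian variables. It is centered, since its law is invariant under a change of sign of any two of \(u,v,w\). Moreover,
\[
\Bigl\lVert\sum_iH_t(e_i)^2\Bigr\rVert_\op=\sup_{|x|=1}\norm{H_t(x)}^2\le2\lambda^2 .
\]
By (P3) and (P4), \(\E\norm{H_t(\tilde\theta_t)}_\op\le C\lambda\sqrt{\log p}\le1/16\). By \eqref{eq:hess} and (P3), with \(c\) absolute,
\begin{equation}\label{eq:tail}
\Pr\bigl(\norm{H_t(\tilde\theta_t)}_\op>1/8\bigr)\le2e^{-c/\iota^2},
\qquad
\Pr\bigl(|\tilde\theta_t(i)|>R/2\bigr)\le2p^{-300}.
\end{equation}
Take a time grid of mesh \(p^{-100}\). Except with probability \(e^{-p^2}\), no coordinate oscillates by more than \(p^{-40}\) on any cell of the grid. A union bound shows, for small \(c_1\), that \(\norm{H_t(\tilde\theta_t)}_\op\le1/4\) on \([0,T]\) with probability at least \(1-p^{-50}\). On this event \(\theta=\tilde\theta\), which proves (i). In the same way, \(\tilde\theta\) avoids the boundary of \(\Cube\) on any given interval of length \(100\log p\), except with probability \(p^{-50}\).

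\emph{Expansion in trees.} Fix \(t\), and put \(t_0=\max\{0,t-100\log p\}\) and \(J=\lceil100\log p\rceil\). On \([t_0,t]\), let \(z^0\) be a stationary, unreflected Ornstein--Uhlenbeck process driven by \(B\), so that \(\E z^0_r(i)z^0_s(i')=\1_{\{i=i'\}}e^{-|r-s|}\). Put
\[
b_s(\theta,\theta')=\bigl(\Gamma_s(\cdot,v,w'),\Gamma_s(u',\cdot,w),\Gamma_s(u,v',\cdot)\bigr),
\qquad
z^n_s=\sum_{i+j=n-1}\int_{t_0}^se^{-(s-r)}b_r(z^i_r,z^j_r)\dd r .
\]
The sum \(Z=\sum_{n\le J}z^n\) satisfies
\begin{equation}\label{eq:Z}
\mathrm dZ=(-Z+\nabla\Gamma_s[Z]-e_s)\dd s+\sqrt2\dd B,
\qquad e_s=\sum_{i,j\le J,\ i+j\ge J}b_s(z_s^i,z_s^j).
\end{equation}
Each coordinate of \(z^n\) is a sum over at most \(4^n\) binary trees with \(n\) vertices and \(n+1\) leaves. A vertex carries a tensor \(\Gamma_r\), a leaf carries a coordinate of \(z^0\), and the times are integrated against a measure of mass at most one.

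Consider the expectation of a product of \(q\) trees having \(n\) vertices in all. Wick's formula expresses it as a sum over at most \((n+q)^{(n+q)/2}\) pairings of the leaves. Each pairing gives a trivalent graph with \(q\) external legs, whose indices are fixed, multiplied by covariance factors at most one. Every component has an external leg. Each vertex meets one edge of each of the types \(u,v,w\). In a component with \(n'\ge1\) vertices, the number of legs of each type therefore has the parity of \(n'\), so that the component has \(q'\ge2\) legs.

We claim that the value of such a component, with all entries replaced by their absolute values, is at most
\begin{equation}\label{eq:graph}
\lambda^{n'}p^{1-q'/2},
\end{equation}
even after summation over the index of one leg. Choose a spanning tree rooted at the vertex carrying that leg. Fix the indices of the \((n'-q')/2+1\) internal edges outside the tree. Sum over the index of the leg, and then over the edges of the tree from the root downward. At each step the index summed occurs in only one remaining factor, and the sum of that factor is at most \(\lambda/\sqrt p\). This proves \eqref{eq:graph}.

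For \(q=6\) and \(n\le J\), it follows that
\begin{equation}\label{eq:moment}
\norm{z^n_s(i)}_{L^6}\le(4\lambda)^n(6n+6)^{(n+1)/2}\le3\cdot4^{-n}.
\end{equation}
In particular, \(\E\int_{t_0}^t|e_s|\dd s\le p^34^{-J}\le p^{-100}\).

An entry of \(\E Z_t^\otimes\) has one leg of each type. By the parity condition, each of its graphs is connected and has an odd number of vertices. There are three graphs with one vertex, each contributing \(\int_{t_0}^te^{-3(t-s)}\Gamma_s\dd s\). By \eqref{eq:graph}, the other graphs contribute a tensor of line norm at most
\begin{equation}\label{eq:higher}
p^{-1/2}\sum_{3\le n\le3J}(n+1)^24^n(n+3)^{(n+3)/2}\lambda^n\le C\lambda^3/\sqrt p .
\end{equation}

\emph{Comparison.} Let \(\hat\theta\) solve the equation of \(\tilde\theta\) on \([t_0,t]\), starting from a point of law \(\gamma\) which equals \(z^0_{t_0}\) except with probability \(p^{-50}\). If \(t_0=0\), we take this point to be \(\theta_0\). By contraction, \(|\hat\theta_t-\tilde\theta_t|\le p^{-40}\). The first part of the proof applies to \(\hat\theta\). Thus, except with probability \(Cp^{-50}\), it starts at \(Z_{t_0}\), avoids the boundary, and satisfies \(\norm{H_s(\hat\theta_s)}_\op\le1/4\), while \(\int|e_s|\dd s\le p^{-40}\).

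On this event, \(\zeta=Z-\hat\theta\) satisfies \(\dot\zeta=-\zeta+H_s(\hat\theta)\zeta+\nabla\Gamma_s[\zeta]-e_s\), by \eqref{eq:Z}. As long as \(|\zeta|\le1\), we have \(|\zeta|'\le|e_s|\), and so \(|\zeta_t|\le p^{-40}\). On the exceptional events we use \eqref{eq:moment} and the Cauchy--Schwarz inequality. This gives \(\norm{\E\theta_t^\otimes-\E Z_t^\otimes}_\lin\le p^{-20}\). The part of the integral in (ii) over \([0,t_0]\) has line norm at most \(p^{-300}\). Together with \eqref{eq:higher}, this proves (ii).
\end{proof}

Related diagram expansions for gradient flow appear in \cite{yarotsky}. The advantage of the line norm here is that restriction to \(S\) cannot increase it.

\subsection{The memorization phase}

\begin{theorem}[Persistence of memorization]\label{thm:plateau}
Let \(S\subseteq\Omega\) be arbitrary, and put
\[
y(t)=\frac{1+\kappa e^{-3(1+\kappa)t}}{1+\kappa},\qquad
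T=\exp\min\bigl\{c(\sigma\norm{Y_S}_\inj+\eps^3)^{-2},\,p\bigr\}.
\]
With probability at least \(1-p^{-10}\), for all \(t\le T\) and all \(j\),
\[
\norm{f_t-(1-y(t))Y_S}_\lin\le C\eps^2,\qquad
\norm{H_{\Lambda_t}(\theta_j(t))}_\op\le1/3 .
\]
On this event the network memorizes throughout \([1,T]\). One always has \(T\ge\exp(c\eps^{-2})\).
\end{theorem}

\begin{proof}
Let \(\theta^*\) solve the one-neuron equation in the field \(\Lambda^*_t=\sigma Y_S-\kappa(M_t^*)_S\), where \(M_t^*=\E(\theta^*_t)^\otimes\). This McKean--Vlasov equation has Lipschitz coefficients, and hence a unique solution. Put
\[
\Delta_t=\Lambda_t^*-\sigma y(t)Y_S,\qquad
\lambda=2(d+1)\eps,\qquad
\iota=\sigma\norm{Y_S}_\inj+4\kappa C_1\lambda^3 .
\]
Then \(\Delta_0=0\). Suppose that \(\sqrt p\,\norm{\Delta_t}_\lin\le4\kappa C_1\lambda^3\) on \([0,t_*]\), where \(t_*\le T\). By \eqref{eq:norms}, \(\Lambda^*\) satisfies the first two hypotheses of Lemma~\ref{lem:one} on this interval. The third holds because the drift is at most \(p^2\) and \(\theta\mapsto\theta^\otimes\) is \(3R^2p\)-Lipschitz on \(\Cube\).

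Let \(r_t\) be the remainder in Lemma~\ref{lem:one}(ii), and put \(n_t=3\int_0^te^{-3(t-s)}\Delta_s\dd s\). Since \(y=1-3\kappa\int_0^te^{-3(t-s)}y(s)\dd s\), we have
\[
M^*=\frac\sigma\kappa(1-y)Y_S+n+r,\qquad
\Delta=-\kappa(n+r_S),\qquad
\dot n=-3(1+\kappa)n-3\kappa r_S .
\]
Hence \(\norm{n_t}_\lin\le C_1\lambda^3/\sqrt p\) and \(\sqrt p\,\norm{\Delta_t}_\lin\le2\kappa C_1\lambda^3\). By continuity, these bounds hold on all of \([0,T]\). In particular,
\begin{equation}\label{eq:mf}
\norm{(\kappa/\sigma)M_t^*-(1-y(t))Y_S}_\lin\le C\eps^2 .
\end{equation}

We pass to finite width by a synchronous coupling~\cite{sznitman}. Let \(\theta_j^*\) be the copy of \(\theta^*\) with the same initial point and noise as \(\theta_j\), and put \(\widehat M=m^{-1}\sum_j(\theta_j^*)^\otimes\). With probability at least \(1-p^{-10}\), all these copies satisfy Lemma~\ref{lem:one}(i), and \(\norm{\widehat M_t-M_t^*}\le p^{-10}\) for all \(t\le T\). Indeed, at each point of the time grid used above, an entry deviates by more than \(p^{-12}\) with probability at most \(2\exp(-p^6/2R^6)\).

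On this event, put \(\zeta_j=\theta_j-\theta_j^*\) and \(\Xi=\Lambda-\Lambda^*\). As long as \(\max_j|\zeta_j|\le1\) and \(\norm\Xi\le1/p\), \eqref{eq:hess} and Taylor's formula give
\begin{equation}\label{eq:couple}
\tfrac12(|\zeta_j|^2)'\le-\tfrac12|\zeta_j|^2+\ip{\zeta_j}{\nabla\Xi[\theta_j]}
\le-\tfrac14|\zeta_j|^2+\Xi[\theta_j]-\Xi[\theta_j^*].
\end{equation}
Let \(A=(M-\widehat M)_S\) and \(E=(\widehat M-M^*)_S\). The average over \(j\) of the last difference is \(-\kappa\ip{A+E}A\le\kappa\norm E^2/4\). Therefore \(m^{-1}\sum|\zeta_j|^2\le\kappa p^{-20}\), which gives \(\norm{M-M^*}\le p^{-8}\) and \(\norm\Xi\le\kappa p^{-8}\). The first inequality in \eqref{eq:couple} then gives \(|\zeta_j|\le p^{-6}\). By continuity, these estimates hold on \([0,T]\), and the two asserted bounds follow from \eqref{eq:mf} and Lemma~\ref{lem:one}(i).

Finally, \(y(t)<0.26\) for \(t\ge1\), and \(\sigma\norm{Y_S}_\inj\le(d+1)\eps\). This proves the last two assertions.
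\end{proof}

\section{Entropy and transfer to held-out entries}

We split the output of the network into two parts. The first has Euclidean norm controlled by the entropy \(k(t)\), and accounts for memorization. The second has nearly the same scores on training and held-out entries. Both directions of the classification rest on this decomposition.

Define a norm on tensors by
\[
\norm\Gamma_\sharp=\max\Bigl\{\sup_{w\in[-R,R]^p}\norm{\Gamma(\cdot,\cdot,w)}_\op,\ \sup_{|w|=1}\norm{\Gamma(\cdot,\cdot,w)}\Bigr\},
\]
and let \(\norm\cdot_\flat\) be its dual.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let \(0<\tau\le1/2\) and \(\beta=1-2\tau^2\). There is a measurable decomposition \(M=M'+M''\) such that, at every time,
\[
\E\Bigl(\frac\beta2\norm{M'}^2+\tau\norm{M''}_\flat\Bigr)\le k(t)+1 .
\]
\end{lemma}

\begin{proof}
Let \(\psi(h)=\log\int e^{hx}\dd\gamma_1(x)\). By (P2), \(0\le\psi''\le1\), so that \(0\le\psi(h)\le h^2/2\). If \(v\sim\gamma_1^{\otimes p}\), \(g\) is a standard Gaussian vector, and \(\norm A_\op<1\), then
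\[
\E e^{|Av|^2/2}=\E e^{\ip{A^\top g}v}\le\E e^{|A^\top g|^2/2}
\le\exp\frac{\norm A^2}{2(1-\norm A_\op^2)} .
\]
Suppose that \(\norm\Gamma_\sharp\le\tau\). Integrating \(e^{\Gamma[\theta]}\) over \(u\), and applying this inequality first to \(v\) and then to \(w\), we obtain
\[
\log\E_\gamma e^{\Gamma[\theta]}\le\norm\Gamma^2/(2\beta).
\]
Put \(G(\Gamma)=\ip\Gamma M-\norm\Gamma^2/(2\beta)\). Then \(e^{mG(\Gamma)}\) has expectation at most one under \(\gamma^{\otimes m}\). The set \(\{\norm\Gamma_\sharp\le\tau\}\) lies in the Euclidean ball of radius \(\sqrt p\), on which \(G\) is \(p^2\)-Lipschitz. It has a \(p^{-3}\)-net with at most \(e^{p^4}\) points. Applying (P1) to the maximum of \(mG\) over the net gives \(\E\max_{\norm\Gamma_\sharp\le\tau}G(\Gamma)\le k(t)+1\).

Let \(\Gamma_*\) be the unique maximizer, and put \(M'=\Gamma_*/\beta\) and \(M''=M-M'\). The optimality condition reads \(\ip{\Gamma_*}{M''}=\tau\norm{M''}_\flat\). Hence \(G(\Gamma_*)=\beta\norm{M'}^2/2+\tau\norm{M''}_\flat\).
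\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
Let \(z\in\{0,1\}\), and let \(g\) be a random tensor, which may depend on \(S\). Then
\[
\EE\sum_{\Omega\setminus S}\min\{1,|s_g-z|\}
\le\frac1\alpha\,\EE\sum_S|s_g-z|+C\bigl(p^{5/2}R\,\EE\norm g_\flat\bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put \(X(g)=\sum_\Omega(\alpha-\1_S)\min\{1,|s_g-z|\}\). It suffices to bound \(\EE X(g)\) by the last term. Let \(\xi_{ab}\) be independent signs. By symmetrization, the contraction principle, and Lemma~\ref{lem:signs},
\[
\EE\sup_{\norm g_\flat\le B}X(g)\le\EE\sup_{\norm g_\flat\le B}\sum_\Omega\xi_{ab}s_g(a,b)
=B\,\EE\norm{(\xi_{ab}\1_\Omega\1_{\{c=P(a,b)\}})}_\sharp\le CBR\sqrt p .
\]
Since \(X\le p^2\), Markov's inequality gives \(\EE X(g)\le CBR\sqrt p+p^2\,\EE\norm g_\flat/B\). It remains to optimize over \(B\).
\end{proof}

\section{Escape from memorization}

We prove that special polynomials are grokked. The argument does not follow individual neurons as they leave the memorization phase. It considers a time at which the Fisher information \(I(t)\) is small, and shows that the free energy must already be small at that time. The use of such nearly stationary laws in place of mixing comes from \cite{bces,lmrrw}.

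\begin{theorem}\label{thm:escape}
Let \(P\) be special, let \((\eps\sqrt p)^{-1}\le\eta\le1\), and let \(t\ge\exp(20(\eps\eta)^{-2})\). Then \(\Phi(t)\le C\eta\eps^2p\) for every \(S\), and
\[
\EE\err(t)\le C\sqrt\eta,\qquad\EE\acc(t)\ge1-C\sqrt\eta\,(\log p)^2 .
\]
\end{theorem}

Put \(X=1/(\eps\eta)\), so that \(10\log p\le X^2\le p\). By \eqref{eq:diss}, there is a time in \((0,e^{20X^2}]\) at which
\begin{equation}\label{eq:stat}
I\le e^{-16X^2}.
\end{equation}
The next two lemmas refer to this time.

\subsection{Two consequences of near stationarity}

\begin{lemma}\label{lem:virial}
One has \(k\le3\,\E\ip\Lambda M+1\).
\end{lemma}

\begin{proof}
Fix all weights but one, denoted by \(x\). Then \(\mathcal L=\mathrm{const}-ax+bx^2/2\), with \(0\le b\le\kappa R^4p^2/m\). Let \(\rho'\) and \(\pi'\) be the conditional laws of \(x\) under \(\rho_t\) and \(\pi\). By Jensen's inequality, \(\log\E_{\gamma_1}e^{ax-bx^2/2}\ge-b/2\). Therefore
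\[
D(\rho'\|\gamma_1)\le D(\rho'\|\pi')+\E_{\rho'}(ax-bx^2/2)+b/2
\le D(\rho'\|\pi')-\E_{\rho'}(x\,\partial_x\mathcal L)+bR^2 .
\]
Take expectations and sum over the \(3pm\) weights. By (P1), the left-hand sides sum to at least \(mk\). By (P2), the first terms on the right sum to at most \(I/2\). By homogeneity, the second terms sum to \(3m\,\E\ip\Lambda M\). The first and third sums together are less than \(m\).
\end{proof}

\begin{lemma}\label{lem:corr}
One has \(\sigma\,\E\ip\Lambda Y\le C\eta\eps^2p+\frac12\E\norm\Lambda^2+C\eps^2(k+1)\).
\end{lemma}

\begin{proof}
We shall translate the first neuron, after freezing the coordinates which might leave the cube. Given the weights \(\Theta\), declare each coordinate \(x\) of \(\theta_1\) \emph{free}, independently, with probability \(\exp(-(|x|-R/2)_+^2)\). Let \(\omega\) be the set of free coordinates and \(\chi_\omega(\Theta)\) its conditional probability. The joint density of \((\Theta,\omega)\) is \(\varrho^2e^{-W_\omega}\), where
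\[
W_\omega=|\Theta|^2/2+\mathcal L-\log\chi_\omega+\mathrm{const}.
\]
Except with probability \(p^{-10}\), all free coordinates lie in \([-R+1,R-1]\). Call such a pair \((\Theta,\omega)\) interior.

Fix one term \(x_l\otimes y_l\otimes z_l\) of Proposition~\ref{prop:dich}(i). Restrict its three factors to the free coordinates and divide each by \(\sqrt p\), obtaining vectors \(x,y,z\) of length at most one. Put \(g=\Lambda(x,y,z)\). For \(s\in[-X,X]^3\), let \(\zeta(s)\) be the displacement of \(\theta_1\) by \((s_1x,s_2y,s_3z)\). It moves each coordinate by at most one. At an interior pair,
\[
W_\omega(\Theta+\zeta(s))-W_\omega(\Theta)\le\ell\cdot s+q(s)+\tfrac32|s|^2-g\,s_1s_2s_3+1,
\]
where \(\ell\in\R^3\) and \(q\) is a linear combination of \(s_1s_2,s_1s_3,s_2s_3\). Indeed, the function \(r^2/2+(|r|-R/2)_+^2\) has second derivative at most \(3\). Moreover, if \(\theta_1^\otimes\) changes by \(\Delta\), then \(\mathcal L\) changes by \(-\ip\Lambda\Delta+\kappa\norm{\Delta_S}^2/(2m)\), and the last term is at most one.

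Suppose that \(|g|\ge15/X\). We claim that one of the fourteen points \(s\in\{\pm Xe_i\}\cup\{\pm X\}^3\) satisfies
\begin{equation}\label{eq:path}
W_\omega(\Theta+r\zeta(s))\le W_\omega(\Theta)+14X^2\quad(0\le r\le1),\qquad
W_\omega(\Theta+\zeta(s))\le W_\omega(\Theta)-X^2 .
\end{equation}
If some \(|\ell_i|\ge3X\), take \(s=-X\operatorname{sgn}(\ell_i)e_i\). Otherwise consider the four points of \(\{\pm X\}^3\) with \(gs_1s_2s_3>0\). The values of \(q\) at these points sum to zero, so that \(q\le0\) at one of them. Along the corresponding segment the increment is at most \(9X^2+\frac92X^2+1-15r^3X^2\). This proves the claim.

For fixed \(s\) and \(\omega\), the vector \(\zeta=\zeta(s)\) is fixed and \(|\zeta|^2\le3X^2\). For almost every interior \(\Theta\),
\[
\varrho(\Theta)^2\le2\varrho(\Theta+\zeta)^2+6X^2\int_0^1|\nabla\varrho(\Theta+r\zeta)|^2\dd r .
\]
Multiply by \(e^{-W_\omega(\Theta)}\), integrate over the interior points satisfying \eqref{eq:path}, and sum over \(\omega\). By the translation invariance of Lebesgue measure and \eqref{eq:stat}, these pairs have probability at most
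\[
2e^{-X^2}+\tfrac32X^2e^{14X^2}I\le4p^{-10}.
\]
Thus \(\Pr(|g|\ge15/X)\le57p^{-10}\). Since \(|g|\le\norm\Lambda\le p^2\), it follows that \(\E|g|\le16/X\).

Let \(Y_\omega\) be the restriction of \(Y\) to triples of free coordinates. Summing over \(l\), we obtain
\[
\sigma\,\E\ip\Lambda{Y_\omega}\le C\sigma p^{3/2}/X=C\eta\eps^2p .
\]
Let \(n\) be the number of coordinates of \(\theta_1\) exceeding \(R/2\) in absolute value. Then \(\norm{Y-Y_\omega}^2\le(d+1)pn\), and (P1) gives \(\E n\le k+\log\E_\gamma e^n\le k+1\). The lemma follows from \(\sigma\ip\Lambda{Y-Y_\omega}\le\frac12\norm\Lambda^2+\frac12\sigma^2\norm{Y-Y_\omega}^2\).
\end{proof}

\subsection{Generalization}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Since \(\kappa\ip\Lambda M=\sigma\ip\Lambda Y-\norm\Lambda^2\), the two lemmas give
\[
\frac\kappa3(k-1)+\frac12\E\norm\Lambda^2\le C\eta\eps^2p+C\eps^2(k+1).
\]
As \(\eps\to0\) and \(\eta\eps^2p\ge1\), we obtain \(\Phi\le C\eta\eps^2p\) at the chosen time. By monotonicity, the same bound holds at every later time. In particular,
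\begin{equation}\label{eq:train}
\E\norm{(Y-f)_S}^2\le C\eta p^2 .
\end{equation}

Apply Lemma~\ref{lem:decomp} with \(\tau=1/2\) and multiply by \(\kappa/\sigma\). This gives \(f=f'+f''\), with \(\E\norm{f'}^2\le C\eta p^2\) and \(\E\norm{f''}_\flat\le C\eta\eps p^{3/2}\). By the Cauchy--Schwarz inequality,
\[
\sum_\Omega|s_{f'}|\le p\norm{f'},\qquad
\sum_S|s_{f''}-1|\le p\bigl(\norm{(Y-f)_S}+\norm{f'}+1\bigr).
\]
Both expectations are \(O(\sqrt\eta\,p^2)\). The last term of Lemma~\ref{lem:transfer}, applied to \(f''\) with \(z=1\), is \(O(\sqrt{\eta\eps R}\,p^2)\). Since \(\eps R\le1\), and \(|\Omega\setminus S|\ge cp^2\) except with probability \(e^{-cp^2}\), this proves the bound on \(\err\).

To control all classes simultaneously, we subsample the neurons, as in the margin bounds of \cite{sfbl}. Let \(n=\lceil C\sigma^{-2}R^6\log p\rceil\) and \(\hat f=\kappa(\sigma n)^{-1}\sum_{j\le n}\theta_j^\otimes\). By exchangeability and Hoeffding's inequality, all entries of \(\hat f-f\) are at most \(1/9\) in absolute value, except with probability \(1/p\). Let
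\[
A=\{(a,b)\in\Omega:\max_c|\hat f_{abc}-Y_{abc}|>2/9\}.
\]
Outside the exceptional event, \(A\) contains every entry not learned by \(f\), and \(|A\cap S|\le81\norm{(Y-f)_S}^2\).

By (P1), the law of \((S,\theta_1,\ldots,\theta_n)\) has relative entropy at most \(2n\,\EE k\) with respect to the product of the law of \(S\) and \(\gamma^{\otimes n}\). Under this product, \(A\) is independent of \(S\). Hence (P1) and Hoeffding's lemma give
\[
\EE(\alpha|A|-|A\cap S|)\le\inf_{r>0}\Bigl(\frac{2n\,\EE k}r+\frac{rp^2}8\Bigr)
=p\sqrt{n\,\EE k}\le C\sqrt\eta\,p^2(\log p)^2 .
\]
Together with \eqref{eq:train}, this proves the bound on \(\acc\).
\end{proof}

\section{Permanent memorization}

We show that a table with few octahedra is never grokked. We first compute the free energy reached during memorization. We then prove that every law whose free energy is as low as this has vanishing held-out scores. Throughout, put
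\[
\Gamma_0=\frac{\sigma Y_S}{1+\kappa},\qquad
\Phi_0=\frac{1+\kappa}{2\kappa}\norm{\Gamma_0}^2\le\eps^2p .
\]

\begin{theorem}\label{thm:never}
Suppose that \(\eps\le p^{-1/3}\) and \(\eps^8\Oct(P)\le p/(\log p)^8\). Then, uniformly in \(t\ge0\),
\[
\EE\sum_{\Omega\setminus S}\min\{1,|s_{f_t}|\}=o(p^2).
\]
\end{theorem}

\subsection{The free energy of memorization}

\begin{lemma}\label{lem:level}
If \(\eps\le p^{-1/3}\), then \(\Phi(2p)\le\Phi_0+o(\eps^2p)\), uniformly in \(S\).
\end{lemma}

\begin{proof}
Let \(K=\{\theta\in\Cube:\norm{H_{\Gamma_0}(\theta)}_\op\le1/2\}\), and define
\[
U(\theta)=\min_{\theta'\in K}\bigl(\Gamma_0[\theta']+\ip{\nabla\Gamma_0[\theta']}{\theta-\theta'}+|\theta-\theta'|^2/4\bigr).
\]
Then \(U=\Gamma_0[\cdot]\) on \(K\), the function \(U-|\theta|^2/4\) is concave, and \(|\nabla U|\le p\) on \(\Cube\). Let \(Z=\E_\gamma e^U\) and \(\nu=Z^{-1}e^U\gamma\). We first show that
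\begin{equation}\label{eq:logZ}
\log Z\ge\tfrac12\norm{\Gamma_0}^2-o(\eps^2p).
\end{equation}

Put \(h_c=\Gamma_0(u,v,e_c)\) and \(V=\sum_c\psi(h_c)\), with \(\psi\) as in the proof of Lemma~\ref{lem:decomp}. Under \(\gamma\), one has \(\sum_c\E h_c^2=(1-o(1))\norm{\Gamma_0}^2\) and \(\E h_c^4\le C\eps^4\). Also \(\psi(h)\ge(1-o(1))h^2/2\) uniformly for \(|h|\le1\), because \(R\to\infty\). Hence \(\E V\ge\frac12\norm{\Gamma_0}^2-o(\eps^2p)\) and \(\norm V_{L^2}\le C\eps^2p\).

The measure \(\nu_0=e^{\Gamma_0[\theta]-V}\gamma\) is a probability under which \((u,v)\) has the same law as under \(\gamma\). Since \(h\psi'(h)-\psi(h)\le h^2/2\), one has \(D(\nu_0\|\gamma)\le\eps^2p\). By \eqref{eq:tail} at time zero, applied to the constant field \(\Gamma_0\), we have \(\gamma(K^c)\le2e^{-c/\eps^2}\). Thus (P1) gives \(\nu_0(K^c)\le C\eps^4p=o(1)\). By the Jensen and Cauchy--Schwarz inequalities,
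\[
\log Z\ge\log\E_{\nu_0}(\1_Ke^V)\ge\log\nu_0(K)+\E V-\norm V_{L^2}\,\nu_0(K^c)^{1/2},
\]
which proves \eqref{eq:logZ}.

By \eqref{eq:diss}, there is \(t\in[p,2p]\) with \(I(t)\le m\). Apply (P2), with \(a=1/2\), to \(\rho_t\) and \(\nu^{\otimes m}\). After division by \(m\), we obtain
\begin{equation}\label{eq:lsi}
k(t)-\E U(\theta_1)+\log Z\le2+2\,\E|\nabla\Lambda[\theta_1]-\nabla U(\theta_1)|^2 .
\end{equation}
On the event of Theorem~\ref{thm:plateau}, both \(\Lambda\) and \(M\) are within \(C\eps^3/\sqrt p\) of \(\Gamma_0\) in line norm. By \eqref{eq:norms} and \eqref{eq:hess}, every neuron then satisfies
\[
\norm{H_{\Gamma_0}(\theta_j)}_\op\le\tfrac13+C\eps^3R\sqrt p<\tfrac12,\qquad
|\nabla\Lambda[\theta_j]-\nabla U(\theta_j)|^2\le C\eps^6R^4p^2=o(\eps^2p).
\]
On the same event, \(m^{-1}\sum_jU(\theta_j)=\ip{\Gamma_0}M\) and \(\norm\Lambda^2\) both equal \(\norm{\Gamma_0}^2+o(\eps^2p)\). The complementary event has probability at most \(p^{-10}\), and the integrands are always \(O(p^7)\). Hence \eqref{eq:logZ} and \eqref{eq:lsi} give \(k(t)\le\frac12\norm{\Gamma_0}^2+o(\eps^2p)\), and \(\Phi(2p)\le\Phi(t)\le\Phi_0+o(\eps^2p)\).
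\end{proof}

\subsection{Rigidity at this level}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
For \(t\le2p\), the assertion follows from Theorem~\ref{thm:plateau}. Let \(t\ge2p\).

We first remove a part of small rank from \(\Gamma_0\). Let \(N_S\le N\) count the rectangles with all corners in \(S\), and regard it as a \(p\times p^3\) matrix. Put \(r=\lceil p/\log p\rceil\). Let \(E\subseteq\R^p\) be spanned by the constant vector and the first \(r\) left singular vectors of \(N_S\). For \(w\perp E\), the argument of \eqref{eq:rect} gives
\[
\norm{Y_S(\cdot,\cdot,w)}_\op^4\le\ip{N_S}{w^{\otimes4}}\le(\Oct(P)/r)^{1/2}|w|^4 .
\]
Let \(\Gamma_1\) be obtained by projecting the third factor of \(\Gamma_0\) onto \(E^\perp\). It is supported on \(S\), and
\[
\norm{\Gamma_0-\Gamma_1}^2\le C(r+1)\eps^2=o(\eps^2p),\qquad
\norm{\Gamma_1}_\sharp\le\eps R(\Oct(P)/r)^{1/8}+C\eps\le\tau,
\]
where \(\tau=(\log p)^{-1/4}\).

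Apply Lemma~\ref{lem:decomp} with this \(\tau\), and put
\[
G=\frac\beta2\norm{M'}^2+\tau\norm{M''}_\flat+\frac{\norm\Lambda^2}{2\kappa}.
\]
By Lemma~\ref{lem:level} and the monotonicity of \(\Phi\), we have \(\E G\le\Phi_0+o(\eps^2p)\). On the other hand,
\[
\tau\norm{M''}_\flat\ge\ip{\Gamma_1}{M''},\qquad
\ip{\Gamma_1}{\kappa M+\Lambda}=\ip{\Gamma_1}{\sigma Y_S}=(1+\kappa)\norm{\Gamma_1}^2 .
\]
Completing the two squares in \(G\), we find
\[
G\ge\Bigl(\frac{1+\kappa}\kappa-\frac1{2\beta}-\frac1{2\kappa}\Bigr)\norm{\Gamma_1}^2
+\frac\beta2\Bigl\lVert M'-\frac{\Gamma_1}\beta\Bigr\rVert^2+\frac{\norm{\Lambda-\Gamma_1}^2}{2\kappa}.
\]
Since \(\beta\to1\), the first term is \(\Phi_0-o(\eps^2p)\). Consequently,
\[
\E\norm{M'-\Gamma_0}^2+\E\norm{\Lambda-\Gamma_0}^2=o(\eps^2p).
\]
As \(\kappa(M_S-\Gamma_0)=\Gamma_0-\Lambda\), we also have \(\E\norm{M''_S}^2=o(\eps^2p)\).

Multiply by \(\kappa/\sigma\) to obtain \(f=f'+f''\). Since \(\Gamma_0\) is supported on \(S\),
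\[
\E\sum_{\Omega\setminus S}|s_{f'}|=o(p^2),\qquad
\E\sum_S|s_{f''}|=o(p^2),\qquad
\E\norm{f''}_\flat\le C\eps p^{3/2}/\tau,
\]
uniformly in \(S\) and \(t\). Since \(\eps R/\tau\to0\), Lemma~\ref{lem:transfer} with \(z=0\) completes the proof.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Assertion (i) is contained in Theorem~\ref{thm:plateau}. Assertion (ii) is Theorem~\ref{thm:escape} with \(\eta=(\log p)^{-5}\), which is admissible by \eqref{eq:range}. If \(P\) is not special, Proposition~\ref{prop:dich} gives \(\eps^8\Oct(P)\le Cp^{4-8\vartheta}\), and \(4-8\vartheta<1\). Thus Theorem~\ref{thm:never} applies. This proves (iii), since a learned entry has score at least \(1/2\), and \(\min\{1,|s-1|\}\ge1-\min\{1,|s|\}\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
For (i), combine Theorem~\ref{thm:plateau} with Theorem~\ref{thm:escape}, taking \(\eta=c\delta^2\). For (ii), Proposition~\ref{prop:ordinary} gives \(\sigma\norm{Y_S}_\inj\le C\eps p^{-1/32}\) with probability tending to one. Substitute this bound in Theorem~\ref{thm:plateau}.
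\end{proof}

\section{Conclusion}

For the network considered here, Problem~\ref{prob} has an algebraic answer. Memorization is followed by generalization exactly when the polynomial is obtained from addition or multiplication by substitutions, and the delay is then exponential in \(\eps^{-2}\). In the special case the memorizing state is only metastable. In the other case it has nearly minimal free energy.

By Theorem~\ref{thm:plateau}, the normalized training and held-out losses of all polynomials agree to leading order throughout the memorization phase. Amir~\cite{amir} shows, by changing the evaluation law, that training quantities need not determine generalization. Here training and evaluation inputs come from the same law, and the limiting loss curves still do not reveal whether grokking will occur.

Sections 5 to 8 use the polynomial only through the bound on \(\norm Y_\lin\), the decomposition of Proposition~\ref{prop:dich}(i), and the quantities \(\Oct(P)\) and \(\norm{Y_S}_\inj\). In particular, the positive results hold for the table of any large finite abelian group.

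\subsection{Further questions}

Permanent failure is proved only when \(\eps\) is somewhat smaller than \(p^{-3/8}\), where the delay for special polynomials is stretched exponential. For \(\eps\asymp(\log p)^{-1/2}\), we obtain a superpolynomial lower bound for ordinary nonspecial polynomials, and we do not know whether their failure is permanent. At this value of \(\eps\), the held-out scores become accurate in polynomial time, but our bound for accuracy against all classes simultaneously is quasi-polynomial.

The width \(p^{30}\) was chosen for convenience and is far above the widths used in experiments. The noise, on the other hand, is essential to our proof of Theorem~\ref{thm:escape}. It would be of interest to establish the same classification for deterministic gradient descent and for other activations, and to decide whether deeper networks grok a larger class of polynomials.

\appendix
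\section{Notation}

\begin{center}\small
\begin{tabular}{@{}ll@{}}
\toprule
Notation & Meaning\\
\midrule
\(\Omega,\ S,\ Y\) & Table, training set, and centered target\\
\(\alpha,\ \kappa\) & Training fraction and strength of the fit during memorization\\
\(\eps,\ \sigma\) & Strength of the data term, with \(\sigma=\eps/\sqrt p\)\\
\(m,\ R,\ \gamma\) & Width, clipping level, and initial law of a neuron\\
\(M,\ f,\ \Lambda\) & Mean of the tensors \(\theta_j^\otimes\), output, and scaled residual\\
\(s_f,\ \acc,\ \err\) & Score, held-out accuracy with margin, and held-out score error\\
\(k,\ \Phi,\ I\) & Entropy per neuron, free energy per neuron, and Fisher information\\
\(N,\ \Oct(P)\) & Rectangle counts and number of octahedra\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
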